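\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{Distributed Bandit Learning with Byzantine Agents:\\ The Communication Cost of Near-Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Hu, Chen and Wang showed that $M$ agents can attain near-optimal regret on a $K$-armed bandit with communication only logarithmic in $K$. We ask whether this saving survives when an adversary can corrupt $f$ agents. Against an adversary that may corrupt an agent upon reading its message, we show that the minimax regret over $T$ steps with $B\ge M\,\mathrm{polylog}(T)$ bits is
\[
\tilde\Theta\Big(\sqrt{MKT}\,\big(1+f/\sqrt{m_B}\big)\Big),\qquad m_B=\min\{M,\max\{f,B/K\}\}.
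\]
Thus regret exceeds its fault-free value by a factor of about $\sqrt f$ until $fK$ bits are spent, and stops improving at about $K\min\{f^2,M\}$ bits. The lower bound allows any number of rounds and unlimited messages from the server. If the corrupted agents are instead chosen in advance, $\tilde O(M)$ bits give regret $\tilde O(\sqrt{MKT}+f\sqrt T)$.
\end{abstract}

\section{Introduction}

Agents that face the same bandit can divide the work of exploring it, and they need very little communication to do so. The DEMAB protocol of Wang et al.~\cite{wang} has total regret $\tilde O(\sqrt{MKT})$, the rate of one learner making all $MT$ pulls, and transmits only $O(M\log(MK))$ numbers. When $K$ is large, most arms are never mentioned in any message.

This economy relies on trust. While many arms remain, DEMAB leaves each of them with one agent, and nobody checks that agent's verdict. A single false report can get the best arm eliminated. The usual defense is to have every agent report on every arm and to aggregate the reports robustly~\cite{mitra,chen}, which costs $\tilde O(MK)$ numbers. Must a protocol that tolerates lies talk about every arm?

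We show that the answer depends on when the liars are chosen. If they are chosen in advance, logarithmic dependence on $K$ is still possible. If they are chosen during the execution, the protocol needs about $\min\{f^2,M\}$ bits \emph{per arm} to match what unlimited communication achieves. It must spend these bits even in executions where nobody lies.

\subsection{Problem Setting}

\paragraph{Communication Model}
Each of $M$ agents has a link to a trusted server, which pulls no arms. A protocol has a fixed finite sequence of slots. Each slot lies between time steps and belongs to one link and one direction. In a slot, the sender picks a binary string from a finite prefix-free set determined by the earlier messages on that link. This set may consist of the empty string alone. The communication cost is the total number of bits.\footnote{Wang et al.\ count numbers of $O(\log T)$ bits, which differs by a logarithmic factor. One may also let agents choose when to stay silent. Encoding each nonempty message with its slot index shows that Theorem~\ref{thm:lower} then holds with $M+O(B\log S)$ in place of $B$, where $S$ is the number of slots.}
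All parties may toss private coins. Public coins are treated as a message from the server.

\paragraph{Byzantine Agents}
The adversary knows the protocol and the instance, and sees rewards, messages and coins as they are produced. It can corrupt at most $f$ agents, whose messages it then chooses from the allowed sets. The other agents are \emph{honest}. A \emph{static} adversary selects its agents before the execution. An \emph{adaptive} adversary may corrupt an agent at any time, including after reading the agent's current message, which it can then replace. This is the strongly adaptive adversary of distributed computing~\cite{gkp,abraham}, and the sequential counterpart of adversarial contamination in statistics~\cite{lm}.

\paragraph{Distributed Multi-armed Bandits}
Arm $a\in[K]$ gives independent rewards in $[0,1]$ from a distribution with mean $\mu(a)$, the same for all agents. Write $\mu^*=\max_a\mu(a)$ and $\Delta_a=\mu^*-\mu(a)$. Agent $i$ pulls arm $a_{t,i}$ at step $t\in[T]$. The expected regret is
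\[
REG(T)=\E\sum_{t=1}^T\ \sum_{i\text{ honest at step }t}\Delta_{a_{t,i}}.
\]
We assume $K\ge2$, $1\le f\le M/16$ and $T\ge MK$. Throughout, $L=\lceil4\ln(MKT)\rceil$, and a tilde hides powers of $L$. For a budget $B$, let
\[
m_B=\min\{M,\max\{f,B/K\}\}.
\]
This will be, up to a constant, the number of agents that examine each arm.

\subsection{Our Contribution}

Table~\ref{tab} compares our bounds with earlier ones.

\paragraph{Adaptive Corruption}
We determine the minimax regret up to logarithmic factors for every budget $B\ge CML^3$, where $C$ is a universal constant. The upper bound comes from CEMAB (Committee Elimination for MAB). Our main result is the matching lower bound. To our knowledge, it is the first communication lower bound for Byzantine bandits that grows with the number of arms. It also shows that a regret term $\tilde\Omega(f\sqrt{KT})$ remains under unlimited communication.

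For example, take $f=\sqrt M$ and large $K$. Regret $\tilde O(\sqrt{MKT})$ is still attainable, but it takes $\tilde\Theta(MK)$ bits, as if every agent reported on every arm. With the budget of DEMAB, the best regret is larger by a factor $\tilde\Theta(M^{1/4})$, and a budget of $K\sqrt M$ is no better.

\paragraph{Static Corruption}
With random committees, CEMAB has regret $\tilde O(\sqrt{MKT}+f\sqrt T)$ and uses $\tilde O(M)$ bits. Compared with robust elimination~\cite{mitra} applied to $K$ arms, this saves a factor $K$ in communication and a factor $\sqrt K$ in the term due to corruption.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
Adversary & Result & Regret & Communication\\
\midrule
None & DEMAB~\cite{wang} & $\tilde O(\sqrt{MKT})$ & $\tilde O(M)$\\
\midrule
Static & Robust elimination~\cite{mitra} & $\tilde O(\sqrt{MKT}+f\sqrt{KT})$ & $\tilde O(MK)$\\
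 & Theorem~\ref{thm:static} & $\tilde O(\sqrt{MKT}+f\sqrt T)$ & $\tilde O(M)$\\
\midrule
Adaptive & Theorems~\ref{thm:upper} and~\ref{thm:lower} & $\tilde\Theta(\sqrt{fMKT})$ & $B\le fK$\\
 & & $\tilde\Theta(\sqrt{MKT}\,(1+f\sqrt{K/B}))$ & $fK\le B\le MK$\\
 & & $\tilde\Theta(\sqrt{MKT}+f\sqrt{KT})$ & $B\ge MK$\\
\bottomrule
\end{tabular}
\caption{Regret and communication. The last three rows are minimax rates for $B\ge CML^3$.}
\label{tab}
\end{table}

\section{Related Work}

For honest agents, Wang et al.~\cite{wang} prove that a nontrivial speedup needs $\Omega(M)$ communication, and DEMAB nearly matches this. Hillel et al.~\cite{hillel} let each agent explore a subset of the arms and recommend one, an idea that we also use. Lower bounds that grow with the dimension are known for linear bandits~\cite{amani,salgia}, and for finding a biased coordinate from passive samples~\cite{shamir,braverman}. DEMAB rules out such a bound for honest agents that choose their own arms.

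The closest work on Byzantine bandits is by Mitra et al.~\cite{mitra}, who study linear bandits with a fixed set of corrupted agents. For $K$ orthogonal arms, their upper bound reads $\tilde O((\sqrt M+f)\sqrt{KT})$. Their lower bound uses two arms and corresponds to total regret $\Omega(f\sqrt T)$. Chen et al.~\cite{chen} obtain a similar dependence on $M$ and $f$ in reinforcement learning. Dishonest agents have also been studied on a public channel~\cite{ak}, and in gossip networks where agents exchange arm recommendations~\cite{vial}. These works do not determine the best regret for a given number of bits.

Two results outside bandits resemble ours. In distribution estimation from one message per user, privacy and bandwidth constraints increase the damage caused by manipulated messages~\cite{cheu,acharya}. In Byzantine agreement, the $\Omega(f^2)$ message bound of Dolev and Reischuk~\cite{dr} extends to randomized protocols under strongly adaptive corruption~\cite{abraham}. Agreement is trivial with a trusted server, so our factor $f^2$ has a different source: about $\sqrt m$ lies can cancel the evidence in $m$ weak reports.

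We borrow several techniques. Random committees~\cite{bracha} and trimmed means~\cite{lm} are standard. Lemma~\ref{lem:tv} combines the martingale argument behind the O'Donnell--Servedio inequality for decision trees~\cite{os} with the selection-bias argument of Russo and Zou~\cite{rz}. Our attack is related to attacks on collective coin flipping~\cite{gkp,hk}, which corrupt parties according to their influence. Those attacks bias an output, whereas ours reproduces the law of a whole transcript.

\section{Main Results for Adaptive Corruption}

We begin with a single-agent subroutine and then describe CEMAB. Its guarantee is in Sec.~\ref{sec:eff}, and the lower bound is in Sec.~\ref{sec:lower}.

\subsection{Probing an Arm with a Single Agent}

Suppose that an agent knows a number $v$ with $v\le\mu^*\le v+\epsilon$. Arms with mean below $v$ are of no interest, so it suffices to estimate $\mu_v(a)=\max\{\mu(a),v\}$. Put $\eta=\epsilon/16$.

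The subroutine \texttt{Probe}$(a)$ pulls $a$ at most $\lceil L/\eta^2\rceil$ times. If the average $\hat\mu_s$ of the first $s$ rewards satisfies $\hat\mu_s+\sqrt{L/s}<v$, it stops and returns $v$. Otherwise it returns the maximum of $v$ and the final average. With high probability, a probe has error at most $\eta$ and regret $O(L/\epsilon)$, however bad the arm is. An honest agent can therefore afford to test an arm suggested by a liar.

\subsection{The CEMAB Protocol}

The parameters are a committee size $m$ and a bound $g$ on the number of corrupted agents in a committee. They are integers with $\max\{4g,M/K\}\le m\le M$. We form $G=\lfloor M/m\rfloor$ disjoint committees of size $m$. We also split the arms into $G$ nonempty blocks of size at most $k=\lceil K/G\rceil$, one block per committee.

The server maintains a \emph{champion} arm $c$, which agents pull whenever they have nothing else to do. The protocol uses one of two modes throughout. In \emph{report mode}, a committee reports on every surviving arm in its block. In \emph{audit mode}, each member nominates one arm, and the committee checks a few random nominations.

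\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Protocol 1: Committee Elimination for MAB (CEMAB)}

\smallskip
Put $\kappa=1+g^2/m$. Let $W=LK\kappa$ in report mode and $W=L^2Km$ in audit mode. Let $P\ge0$ be the least integer with $2^{-P}\le\sqrt{W/(MT)}$. Start with $c=1$, $v=0$ and $A=[K]$. For $l=0,\dots,P-1$, run one phase with $\epsilon=2^{-l}$. Afterwards all agents pull $c$.

\smallskip
\emph{A phase in report mode.}
\begin{enumerate}
\item The server tells each member which arms of its block are in $A$. The member pulls each of them $n=\lceil10^4L\kappa/(m\epsilon^2)\rceil$ times and reports the averages, rounded to the nearest multiple of $\epsilon/32$.
\item For $a\in A$, the server discards the $g$ largest and $g$ smallest reports. Let $u(a)$ be the average of the rest.
\item It keeps in $A$ the arms with $u(a)\ge\max_{a'\in A}u(a')-\epsilon/4$, and announces one of them as $c$.
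\end{enumerate}

\emph{A phase in audit mode.}
\begin{enumerate}
\item Each member probes all arms of its block and nominates one with the largest result.
\item After all nominations arrive, the server draws $L$ members from each committee, uniformly with replacement. It sends their nominees to that committee.
\item Each member probes these arms afresh and reports the results, rounded to the nearest multiple of $\eta=\epsilon/16$. Let $u(a)$ be the lower median of the reports on $a$.
\item The server takes an audited arm $a$ maximizing $u(a)$. If $u(a)-2\eta>v$, it sets $c=a$ and $v=u(a)-2\eta$. It announces $(c,v)$.
\end{enumerate}
\end{minipage}}
\end{center}

Auditing all nominations would cost about $m$ reports per agent. This is unnecessary, because every honest member of the committee that holds the best arm makes a good nomination. The server needs only one of them, and the nominations are fixed before it tosses its coins.

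\subsection{Regret and Communication Efficiency of CEMAB}
\label{sec:eff}

\begin{theorem}
\label{thm:upper}
For every $B\ge M$, CEMAB can be configured to use $O(BL^3)$ bits in every execution and to satisfy
\[
REG(T)=O\Big(L\sqrt{MKT}\,\big(1+f/\sqrt{m_B}\big)\Big)
\]
on every instance and against every adaptive adversary.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Its outline is as follows.

\paragraph{Regret}
In report mode, trimming estimates a mean to accuracy $\tilde O((1+f/\sqrt m)/\sqrt{mn})$. Corruption thus multiplies the number of pulls needed by $\kappa$, and the regret by $\sqrt\kappa$. In audit mode we take $m=4f$. Every arm is then examined in full by $4f$ agents, which multiplies the regret by $O(\sqrt f)$.

\paragraph{Communication}
A phase uses $O(Km)$ numbers in report mode and $O(ML)$ numbers in audit mode. We use report mode with $m\approx m_B$ when $B\ge4fK$, and audit mode otherwise.

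\subsection{Lower Bound}
\label{sec:lower}

In the \emph{null instance}, every arm is $\mathrm{Bernoulli}(1/2)$. The next theorem restricts communication only on this instance, only from agents to the server, and only when there is no adversary.

\begin{theorem}
\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Suppose that, on the null instance without corruption, the agents send at most $B$ bits in total in expectation. Then there are a Bernoulli instance and an adaptive adversary for which
\[
REG(T)\ge c_0\sqrt{MKT}\left(1+\frac{f}{\sqrt{m_B}\,\ln(eM/f)}\right).
\]
The adversary reads only the messages, and $T\ge K$ suffices.
\end{theorem}

\emph{Proof sketch:}
Raise the mean of a random arm $j$ by $\delta/2$. Let $\tau_{ij}$ be the total variation distance by which this changes the conversation of agent $i$, if all other agents still face the null instance. We show that an agent who sends $b$ bits satisfies
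\begin{equation}
\label{eq:key}
\sum_{j=1}^K\tau_{ij}\le3\delta\sqrt{T\min\{b,K\}}+8\delta^2T.
\end{equation}
The two terms correspond to the two modes of CEMAB. An agent can give weak evidence, of size $\delta\sqrt{T/b}$, on each of $b$ arms. It can also test about $\delta^2T$ arms conclusively and name the winner. No strategy does substantially better.

We then construct an online adversary that gives the entire transcript exactly its null law. It corrupts agent $i$ with probability at most $\tau_{ij}\ln(e/\tau_{ij})$, regardless of the number of rounds. By~\eqref{eq:key}, it usually stays within budget for $\delta\approx f\sqrt{K/(m_BMT)}$. A constant fraction of the agents then spend at least half their time on suboptimal arms. Appendix~\ref{app:lower} has the full proof. \qed

\medskip
Applying Theorem~\ref{thm:upper} with $B/(CL^3)$ in place of $B$ gives the minimax rates in Table~\ref{tab}. In particular, $\tilde O(M+K\min\{f^2,M\})$ bits suffice to match unlimited communication. The second term is necessary unless $f$ is within logarithmic factors of $1$ or of $M$.

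\begin{corollary}
Suppose that $REG(T)\le\rho(\sqrt M+f)\sqrt{KT}$ on all instances and against all adaptive adversaries. Put $D=(2\rho\ln(eM)/c_0)^2$. If $D<f<M/D$, then the expected number of bits sent by the agents on the null instance without corruption is at least $K\min\{f^2,M\}/D$.
\end{corollary}
\begin{proof}
Call this number $B$. Since $1+f/\sqrt M\le2f/\min\{f,\sqrt M\}$, Theorem~\ref{thm:lower} gives $m_B\ge\min\{f^2,M\}/D>f$. The inequality $m_B>f$ implies $B/K\ge m_B$.
\end{proof}

\section{Main Results for Static Corruption}

The attack above selects the agents that have evidence about the best arm. A static adversary cannot do this if the committees are random.

\begin{theorem}
\label{thm:static}
With uniformly random committees, CEMAB can be configured to use $O(ML^3)$ bits and to satisfy
\[
REG(T)=O\big(L^{3/2}\sqrt{MKT}+f\sqrt{LT}\big)
\]
on every instance and against every static adversary.
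\end{theorem}

\emph{Proof sketch:}
A random committee of size $m$ contains $O(fm/M+L)$ corrupted agents. We can therefore take $m$ of order $\max\{L,M/K\}$, however large $f$ is. See Appendix~\ref{app:static}. \qed

\medskip
When $K\ge M$ and $f=\lfloor M/16\rfloor$, static corruption therefore costs only logarithmic factors, in both regret and communication. Adaptive corruption of as many agents forces regret $\Omega(M\sqrt{KT})$, which is the rate without cooperation.

Between the two models lies an adaptive adversary that cannot replace the current message. Theorem~\ref{thm:lower} covers it when the agents use no private coins, because an adversary that sees the rewards can then compute each message in advance. We do not determine the trade-off in that model for agents with private coins.

\appendix

\section{Omitted Details of CEMAB}

\textbf{Timing:} A phase in report mode lasts exactly $kn$ steps. In audit mode, step 1 lasts $k\lceil L/\eta^2\rceil$ time steps and step 3 lasts $L\lceil L/\eta^2\rceil$. An arm drawn several times is audited once. Agents that finish early, or belong to no committee, pull the champion. The execution ends at time $T$ even if a phase is unfinished.

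\textbf{Encoding:} Every message has a fixed length. The server interprets an invalid nomination as the first arm of the block, and an invalid number as $0$. All transmitted estimates, including $v$, are multiples of $\epsilon/32$ in $[0,1]$.

\begin{fact}
\label{fact}
We have $Mk\le4Km$ and $P\le L$. Every transmitted number or arm index takes $O(L)$ bits.
\end{fact}
\begin{proof}
Since $M/(2m)\le G\le K$, we have $k\le2K/G\le4Km/M$. Since $W\ge1$, we have $P\le1+\frac12\log_2(MT)\le L$. The last claim follows.
\end{proof}

\section{Proof of Theorem 1}
\label{app:upper}

In this section, assume that no committee ever contains more than $g$ corrupted agents.

For each phase, agent and arm, draw in advance two independent lists of rewards from that arm. An honest agent reads the first list in step 1 and the second in an audit. Lists exist for corrupted agents too, so their concentration does not depend on the adversary. Let $\mathcal E$ be the event that the following hold.
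\begin{enumerate}
\item[(E1)] For every list and every $s\le T$, the average of its first $s$ entries is within $\sqrt{L/s}$ of its mean.
\item[(E2)] In report mode, for every phase and arm $a$, the first $n$ entries of the first lists of the $m$ responsible members have overall average within $\sqrt{L/(mn)}$ of $\mu(a)$.
\item[(E3)] In audit mode, every sample of $L$ members includes one whose nomination was delivered while it was honest.
\end{enumerate}
By Hoeffding's inequality, each condition in (E1) and (E2) fails with probability at most $2e^{-2L}$. Given the past, each sample in (E3) fails with probability at most $4^{-L}$, since $g\le m/4$. A union bound gives $\Pr[\mathcal E^c]\le7LMKTe^{-L}=O(1/(MT))$. Hence $\mathcal E^c$ contributes $O(1)$ to the regret.

\begin{lemma}
\label{lem:trim}
Let $y_1,\dots,y_m\in[\mu-r,\mu+r]$ have average $\bar y$, and let $y'$ differ from $y$ in at most $g\le m/4$ entries. Discard the $g$ largest and $g$ smallest entries of $y'$. The average of the rest is within $2|\bar y-\mu|+8gr/m$ of $\mu$.
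\end{lemma}
\begin{proof}
Take $\mu=0$. At most $g$ entries of $y'$ lie outside $[-r,r]$, so all retained entries lie inside. Start from $\sum_iy_i$. Removing the $2g$ discarded indices changes the sum by at most $2gr$. Replacing $y_i$ by $y'_i$ on the retained indices changes it by at most another $2gr$. Divide by $m-2g\ge m/2$.
\end{proof}

\begin{lemma}
\label{lem:report}
On $\mathcal E$, after $l$ phases in report mode, $A$ contains every optimal arm and only arms with gap at most $\epsilon=2^{-l}$. The next phase has regret $O(W/\epsilon+Km\epsilon)$.
\end{lemma}
\begin{proof}
The first claim holds for $l=0$. Suppose that it holds for $l$ and that the next phase is completed. Apply Lemma~\ref{lem:trim} to the list averages, with $r=\sqrt{L/n}$. Rounding moves each order statistic by at most $\epsilon/64$. Therefore, for $a\in A$,
\[
|u(a)-\mu(a)|\le\Big(2+\frac{8g}{\sqrt m}\Big)\sqrt{\frac L{mn}}+\frac\epsilon{64}
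\le10\sqrt{\frac{\kappa L}{mn}}+\frac\epsilon{64}\le\frac\epsilon8.
\]
Every optimal arm is kept, and every kept arm has gap at most $\epsilon/4+2\epsilon/8=\epsilon/2$. This completes the induction.

During the phase, honest agents pull only arms in $A$. By Fact~\ref{fact}, their regret is at most $Mkn\epsilon\le4Kmn\epsilon=O(W/\epsilon+Km\epsilon)$.
\end{proof}

\begin{lemma}
\label{lem:probe}
Suppose that (E1) holds and $v\le\mu^*\le v+\epsilon$. A probe of $a$ has regret $O(L/\epsilon)$ and, if completed, returns a value within $\eta$ of $\mu_v(a)$.
\end{lemma}
\begin{proof}
An early stop implies $\mu(a)<v$, so the result is exact. Otherwise the final average is within $\eta$ of $\mu(a)$, and taking a maximum with $v$ does not increase the error.

If $\Delta_a\le2\epsilon$, the regret is at most $2\epsilon\lceil L/\eta^2\rceil=O(L/\epsilon)$. If $\Delta_a>2\epsilon$, then $v-\mu(a)\ge\Delta_a/2$. Since $\hat\mu_s+\sqrt{L/s}\le\mu(a)+2\sqrt{L/s}$, the probe stops within $16L/\Delta_a^2+1$ pulls. Its regret is again $O(L/\epsilon)$.
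\end{proof}

\begin{lemma}
\label{lem:audit}
On $\mathcal E$, after $l$ phases in audit mode, $v\le\mu(c)\le\mu^*\le v+\epsilon$, where $\epsilon=2^{-l}$. The next phase has regret $O(W/\epsilon)$.
\end{lemma}
\begin{proof}
The inequalities hold for $l=0$. Suppose that they hold for $l$ and that the next phase is completed. Consider a committee whose block contains an optimal arm. By Lemma~\ref{lem:probe}, each of its honest nominees $a$ has $\mu_v(a)\ge\mu^*-2\eta$. By (E3), one of them is audited.

For every audited arm $a$, at least $3/4$ of the reports are honest and hence within $2\eta$ of $\mu_v(a)$. The same bound holds for their median. The arm $a$ selected in step 4 therefore satisfies
\[
\mu^*-6\eta\le u(a)-2\eta\le\mu_v(a).
\]
Whether or not the server updates, the new $v$ is at least $\mu^*-6\eta\ge\mu^*-\epsilon/2$. If it updates, then $\mu_v(a)$ exceeds the old $v$. In that case $\mu(a)=\mu_v(a)\ge u(a)-2\eta$, which completes the induction.

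In the phase, an honest agent makes at most $k+L$ probes. It also pulls the champion, whose gap is at most $\epsilon$, at most $(k+L)\lceil L/\eta^2\rceil$ times. The total regret is $O(M(k+L)L/\epsilon)$. This is $O(W/\epsilon)$ because $M\le Mk\le4Km$.
\end{proof}

\begin{lemma}
\label{lem:modes}
Report mode has expected regret $O(\sqrt{LMKT}\,(1+g/\sqrt m))$ and uses $O(KmL^2)$ bits. Audit mode has expected regret $O(L\sqrt{mMKT})$ and uses $O(ML^3)$ bits.
\end{lemma}
\begin{proof}
The choice of $P$ gives $\sum_{l<P}W2^l\le2\sqrt{WMT}$. On $\mathcal E$, the regret after the last phase is at most $MT2^{-P}\le\sqrt{WMT}$. The terms $Km\epsilon$ of Lemma~\ref{lem:report} sum to at most $2KM\le2\sqrt{MKT}$. By Lemmas~\ref{lem:report} and~\ref{lem:audit}, the expected regret is $O(\sqrt{WMT})$ in both modes.

A phase transmits $O(Mk)=O(Km)$ numbers in report mode and $O(ML)$ in audit mode. Fact~\ref{fact} gives the bit counts, which hold in every execution.
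\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $g=f$, so that the assumption of this section holds for every adversary.

If $B\ge4fK$, use report mode with $m=\min\{M,\lceil B/K\rceil\}$. Then $m\ge\max\{4f,M/K,m_B\}$ and $Km\le2B$.

If $B<4fK$, use audit mode with $m=4f$. This is allowed because $M/K\le B/K<4f\le M$. Here $m_B\le4f$, so $\sqrt m\le4f/\sqrt{m_B}$.

In both cases Lemma~\ref{lem:modes} gives the theorem.
\end{proof}

\section{Proof of Theorem 2}
\label{app:lower}

Fix a protocol and $\delta\in(0,1/2]$. Instance $0$ is the null instance. In instance $j\in[K]$, arm $j$ is changed to $\mathrm{Bernoulli}((1+\delta)/2)$. We compare two kinds of executions without corruption:
\begin{itemize}
\item Under $P_0$, all agents face instance $0$. We write $\E_0$ for the expectation.
\item Under $Q_{ij}$, agent $i$ faces instance $j$ and all other agents face instance $0$.
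\end{itemize}
Let $\Pi_i$ be the sequence of messages, in both directions, on the link of agent $i$. Let $\tau_{ij}$ be the total variation distance between its laws under $Q_{ij}$ and $P_0$. Let $n_{ij}$ be the number of times agent $i$ pulls arm $j$. Finally, let $b_i$ be the expected number of bits it sends under $P_0$, so that $\sum_ib_i\le B$.

The first lemma limits how many arms a short conversation can carry evidence about.

\begin{lemma}
\label{lem:tv}
For every agent $i$,
\begin{align}
\sum_{j=1}^K\tau_{ij}&\le3\delta\sqrt{T\min\{b_i,K\}}+8\delta^2T,\label{eq:tv}\\
\sum_{j=1}^KQ_{ij}(n_{ij}>T/2)&\le1+2\delta\sqrt{KT}+8\delta^2T.\label{eq:pull}
\end{align}
\end{lemma}
\begin{proof}
Represent a reward $r\in\{0,1\}$ by the sign $2r-1$. Under $P_0$, the signs of all agents at all steps can be drawn in advance as independent fair signs, regardless of the arms pulled. Let $s_t$ be the sign of agent $i$ at step $t$. The density of $Q_{ij}$ with respect to $P_0$ is $\Lambda^j_T$, where
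\[
\Lambda^j_t=\prod_{t'\le t}\big(1+\delta s_{t'}\I[a_{t',i}=j]\big).
\]

\textbf{Stopping the likelihood ratios:}
Let $\sigma_j$ be the first $t$ with $\Lambda^j_t\ge2$, or $\infty$ if there is none. Put $F_j=\{\sigma_j\le T\}$ and
\[
X_j=\Lambda^j_{\min\{T,\sigma_j\}}-1=\sum_{t=1}^T\delta\Lambda^j_{t-1}\,\I[t\le\sigma_j,\ a_{t,i}=j]\,s_t.
\]
The coefficient of $s_t$ is predictable and lies in $[0,2\delta]$. Thus $\E_0X_j^2\le4\delta^2\E_0n_{ij}$. Since $\sum_jn_{ij}=T$, this and Cauchy--Schwarz give
\begin{equation}
\label{eq:l2}
\sum_j\E_0X_j^2\le4\delta^2T,\qquad\sum_j\E_0|X_j|\le2\delta\sqrt{KT}.
\end{equation}
On $F_j$ we have $X_j\ge1$. Optional stopping gives
\[
\E_0[\Lambda^j_T\I_{F_j}]=\E_0[(1+X_j)\I_{F_j}]\le2\E_0X_j^2.
\]
Moreover, $\Lambda^j_T-1\le X_j+\Lambda^j_T\I_{F_j}$ always holds. Hence, for arbitrary events $A_1,\dots,A_K$,
\begin{equation}
\label{eq:events}
\sum_j\big(Q_{ij}(A_j)-P_0(A_j)\big)\le\E_0\sum_jX_j\I_{A_j}+8\delta^2T.
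\end{equation}
The events $\{n_{ij}>T/2\}$ are disjoint, so~\eqref{eq:l2} and~\eqref{eq:events} prove~\eqref{eq:pull}.

For~\eqref{eq:tv}, choose events $A_j$ determined by $\Pi_i$ with $Q_{ij}(A_j)-P_0(A_j)=\tau_{ij}$. Let $S=\{j:A_j\text{ occurs}\}$, and write $X_U=\sum_{j\in U}X_j$ for $U\subseteq[K]$. By~\eqref{eq:l2}, $\E_0X_S\le2\delta\sqrt{KT}$. It remains to show that $\E_0X_S\le3\delta\sqrt{Tb_i}$.

\textbf{Using the bit budget:}
Let $\omega$ consist of the server's coins and the coins and signs of all agents other than $i$. Let $w$ be the concatenation of the messages sent by $i$. Given $\omega$, every message to $i$ is a function of the earlier messages from $i$. One can therefore parse $w$ slot by slot, recover $\Pi_i$, and recognize where $w$ ends. So the possible values of $w$ form a prefix-free set, and $S=S(\omega,w)$.

Fix $\omega$ and a set $U$. The signs $s_t$ are still independent and fair. Agent $i$ pulls only one arm at a time, so $X_U$ is a sum of $T$ terms, each equal to $s_t$ times a predictable coefficient in $[0,2\delta]$. Consequently, for $\lambda>0$,
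\[
\E_0[e^{\lambda X_U}\mid\omega]\le e^{2\lambda^2\delta^2T}.
\]
Summing over the possible strings $w'$ and using Kraft's inequality gives
\[
\E_0\big[2^{-|w|}e^{\lambda X_S}\mid\omega\big]
\le\sum_{w'}2^{-|w'|}\,\E_0\big[e^{\lambda X_{S(\omega,w')}}\mid\omega\big]
\le e^{2\lambda^2\delta^2T}.
\]
Averaging over $\omega$ and applying Jensen's inequality yields $\lambda\E_0X_S\le b_i\ln2+2\lambda^2\delta^2T$. Optimizing $\lambda$ gives $\E_0X_S\le2\delta\sqrt{2Tb_i\ln2}\le3\delta\sqrt{Tb_i}$.
\end{proof}

An adversary that could rewrite a whole conversation afterwards would need to corrupt agent $i$ with probability only $\tau_{ij}$. Our adversary cannot change earlier messages. The next lemma shows that this costs only a logarithm. Let $\psi(x)=x\ln(e/x)$, with $\psi(0)=0$. This function is increasing and concave on $[0,1]$.

\begin{lemma}
\label{lem:forge}
For each $j\in[K]$ there is an adaptive adversary, with no limit on the number of corruptions, that reads only the messages and has the following properties on instance $j$.
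\begin{enumerate}
\item The delivered transcript $(\Pi_1,\dots,\Pi_M)$ has the same law as under $P_0$.
\item Agent $i$ is corrupted with probability at most $\psi(\tau_{ij})$.
\item The probability that agent $i$ is never corrupted and $n_{ij}>T/2$ is at most $Q_{ij}(n_{ij}>T/2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{history} $z$ of link $i$ lists its messages up to some slot. For $j'\in\{0,j\}$, let $p^i_{j'}(z)$ be the probability that agent $i$, facing instance $j'$ and fed the server messages of $z$, sends the agent messages of $z$. Appending a server message does not change this quantity. If the next slot belongs to the agent, then $\sum_xp^i_{j'}(zx)=p^i_{j'}(z)$, where $x$ ranges over the allowed messages.

A transcript occurs exactly when every party responds consistently with it. The parties have independent randomness, so every full or partial transcript $\pi$ satisfies
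\begin{equation}
\label{eq:product}
P_0(\pi)=q(\pi)\prod_{i'}p^{i'}_0(\pi_{i'}),\qquad
Q_{ij}(\pi)=q(\pi)\,p^i_j(\pi_i)\prod_{i'\ne i}p^{i'}_0(\pi_{i'}),
\end{equation}
where $q$ is the corresponding factor for the server.

\textbf{The attack:}
We treat each link separately with independent coins, and drop the superscript $i$. All reward sequences are possible in both instances, so $p_0$ and $p_j$ have the same support. On this support define
\[
R(z)=\frac{p_j(z)}{p_0(z)},\qquad
R^*(z)=\max_{z'\text{ a prefix of }z}R(z'),\qquad
h(z)=\frac{p_j(z)}{R^*(z)},
\]
and put $h=0$ elsewhere. Prefixes include the empty history and $z$ itself. Hence $R^*\ge1$ and $h\le p_0$.

Suppose that the history is $z$ and the agent, still honest, sends $x$. The adversary lets $x$ pass with probability $R^*(z)/R^*(zx)$. Otherwise it corrupts the agent. If the agent is corrupted, in this slot or an earlier one, the adversary delivers a message $x'$ drawn with probability proportional to $p_0(zx')-h(zx')$.

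We claim that, when the link is fed the server messages of $z$,
\begin{equation}
\label{eq:inv}
\Pr[z\text{ is produced}]=p_0(z),\qquad
\Pr[z\text{ is produced and the agent is still honest}]=h(z).
\end{equation}
Both identities hold for the empty history, and server slots preserve them. In an agent slot, the probability of reaching $zx$ with the agent still honest is
\[
h(z)\cdot\frac{p_j(zx)}{p_j(z)}\cdot\frac{R^*(z)}{R^*(zx)}=h(zx).
\]
The probability of reaching $z$ and then having to forge a message is therefore
\[
p_0(z)-\sum_xh(zx)=\sum_x\big(p_0(zx)-h(zx)\big).
\]
This is exactly the normalizing constant of the forging distribution. In particular, that distribution is well defined whenever it is needed. So $zx$ is reached with a corrupted agent with probability $p_0(zx)-h(zx)$. This proves~\eqref{eq:inv}.

\textbf{The three properties:}
Regard each agent together with its attacker as one party. These parties have independent randomness, and by~\eqref{eq:inv} each contributes the factor $p^i_0$ to the probability of a transcript. This proves property 1.

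By~\eqref{eq:product} and~\eqref{eq:inv}, the probability of a full transcript $\pi$ with agent $i$ never corrupted is $Q_{ij}(\pi)/R^*(\pi_i)$. The adversary's coins are independent of the agent's coins and rewards. Adding the requirement $n_{ij}>T/2$ therefore changes this probability to $Q_{ij}(\pi,\,n_{ij}>T/2)/R^*(\pi_i)$. Summing over $\pi$ and using $R^*\ge1$ proves property 3.

The first of these formulas also gives
\[
\Pr[i\text{ is corrupted}]=\E_{Q_{ij}}\Big[1-\frac1{R^*(\Pi_i)}\Big]=\int_0^1Q_{ij}(H_u)\,du,
\]
where $H_u$ is the event that some prefix $z$ of $\Pi_i$ has $1/R(z)<1-u$. Partition $H_u$ according to the first such prefix. By~\eqref{eq:product}, each part has $P_0(z)=Q_{ij}(z)/R(z)\le(1-u)Q_{ij}(z)$. Therefore
\[
u\,Q_{ij}(H_u)\le Q_{ij}(H_u)-P_0(H_u)\le\tau_{ij}.
\]
The integral is at most $\int_0^1\min\{1,\tau_{ij}/u\}\,du=\psi(\tau_{ij})$, which proves property 2.
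\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
\alpha=\frac fM,\qquad\phi=\frac f{\ln(e/\alpha)},\qquad
\gamma=\frac\phi{256\sqrt{m_B}},\qquad\delta=\gamma\sqrt{\frac K{MT}}.
\]
Since $\phi\le f\le m_B\le M$, we have $\gamma^2\le\phi/256^2$ and $\delta\sqrt{T/K}\le1/256$. In particular, $T\ge K$ ensures $\delta\le1/2$. Draw $j$ uniformly from $[K]$, and run the adversary of Lemma~\ref{lem:forge} on instance $j$.

\textbf{Corruptions:}
Let $\bar\tau$ be the average of $\tau_{ij}$ over $i$ and $j$. Note that $\min\{B/M,K\}\le Km_B/M$. By~\eqref{eq:tv} and concavity,
\[
\bar\tau\le\frac{3\delta\sqrt{TKm_B/M}+8\delta^2T}{K}
=\frac{3\gamma\sqrt{m_B}+8\gamma^2}{M}\le\frac\phi{64M}.
\]
The expected number of corrupted agents is therefore at most
\[
M\psi(\bar\tau)\le\frac f{64}\cdot\frac{\ln(e/\alpha)+\ln\ln(e/\alpha)+\ln64}{\ln(e/\alpha)}
\le\frac{(2+\ln64)f}{64}\le\frac f8.
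\]
By Markov's inequality, the event $\mathcal G$ that at most $f$ agents are corrupted has probability at least $7/8$.

\textbf{Regret:}
Let $N$ count the agents that are never corrupted and have $n_{ij}>T/2$. By Lemma~\ref{lem:forge} and~\eqref{eq:pull},
\[
\E N\le M\Big(\frac1K+2\delta\sqrt{\frac TK}+\frac{8\delta^2T}K\Big)\le0.6M.
\]
On $\mathcal G$, at least $M-f-N$ agents are never corrupted and make at least $T/2$ suboptimal pulls. Each such pull costs $\delta/2$.

Modify the adversary so that it abandons the attack instead of making corruption number $f+1$. It now respects the budget, and the execution is unchanged on $\mathcal G$. Its expected regret, averaged over $j$, is at least
\[
\frac{\delta T}4\Big(\frac78\cdot\frac{15}{16}M-0.6M\Big)\ge\frac{\delta MT}{20}
=\frac{f\sqrt{MKT}}{5120\sqrt{m_B}\,\ln(eM/f)}.
\]
Some $j$ attains this bound.

Finally, a single learner can simulate the protocol without corruption using $MT$ pulls. For $K\ge2$, every learner making $MT\ge K$ pulls has expected regret $\Omega(\sqrt{MKT})$ on some Bernoulli instance~\cite{auer}. The larger of the two bounds is at least half their sum, which proves the theorem.
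\end{proof}

\section{Proof of Theorem 3}
\label{app:static}

The server permutes the agents uniformly at random before forming the committees. Telling the agents their committees costs $O(ML)$ bits.

If $M<8L$, use audit mode with $m=M$ and $g=f$. Lemma~\ref{lem:modes} gives the theorem in this case.

Otherwise put
\[
\alpha=f/M,\qquad m=\max\{8L,\lceil M/K\rceil\},\qquad g=\lfloor2\alpha m+L\rfloor.
\]
Then $M/K\le m\le M$. Since $\alpha\le1/16$, we also have $g\le m/4$.

The corrupted set is independent of the permutation. Hence the number $Y$ of corrupted agents in a given committee is hypergeometric with mean at most $\alpha m$. Its moment generating function is at most that of the binomial variable with the same number of draws and the same mean~\cite[Theorem 4]{hoeffding}. Thus $\E e^Y\le e^{(e-1)\alpha m}$, and
\[
\Pr[Y>g]\le\Pr[Y\ge2\alpha m+L]\le e^{-L}.
\]
The event that some committee has more than $g$ corrupted agents contributes at most $Me^{-L}\cdot MT=O(1)$ to the regret. Conditioned on any permutation outside this event, Lemma~\ref{lem:modes} applies.

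If $m=8L$, use audit mode. The regret is $O(L^{3/2}\sqrt{MKT})$ and the cost is $O(ML^3)$ bits.

If $m>8L$, use report mode. Now $m\le2M/K$, so the cost is $O(ML^2)$ bits. Moreover, $g/\sqrt m\le2\alpha\sqrt{2M/K}+\sqrt L$. The regret is therefore
\[
O\Big(\sqrt{LMKT}\,\big(\sqrt L+\alpha\sqrt{M/K}\big)\Big)=O\big(L\sqrt{MKT}+f\sqrt{LT}\big).
\]
This proves the theorem. \qed

\end{document}
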